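# A phase transition in $R^2$ for cross validated covariance thresholding with independent Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dendramis, Giraitis and Kapetanios (2021) estimate a large regression from a hard thresholded covariance matrix. Their theory requires a sufficiently large threshold, while their implementation chooses it by leave one out cross validation. We determine how much of the theory survives this choice. We assume independent standard Gaussian regressors, Gaussian errors, finitely many fixed signals and polynomially many noise variables. The number of folds $K$ grows as a power of the sample size $T$, and the threshold is chosen from a suitably placed grid with roughly between $\log T$ and $\sqrt K$ points. When the dependent variable has variance above one, there are three phases. For $R^2>1/2$, cross validation finds the true model. For $R^2=1/2$, it retains of order $\log T$ noise variables, with a Brownian limit law. For $R^2<1/2$, it retains $K^{1/2+o(1)}$ of them, and we find the estimation error with its exact constant. Under leave one out this error is $T^{-1/4+o(1)}$, although the grid contains a root-$T$ consistent estimator. When the variance equals one, the polynomial loss occurs below $R^2=1/3$ instead.

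**Keywords:** large dimensional regression, thresholding, cross validation, model selection, phase transition.

## 1 Introduction

In this paper, we ask whether the guarantees for regression by covariance thresholding extend to a threshold chosen from the data. Dendramis, Giraitis and Kapetanios (2021), henceforth DGK, insert the estimator of Bickel and Levina (2008) into the least squares formula. For $p$ regressors and a covariance matrix of bounded sparsity, they state a squared error of order $\log p/T$, provided that a tuning constant $\kappa$ is large enough. Their numerical work selects $\kappa$ by leave one out cross validation (CV). We show that their rate does not extend to this choice, even with independent Gaussian regressors, and we compute the rate that replaces it.

Two lines of earlier work are relevant. The first studies estimators tuned by CV. For linear smoothers, leave one out is asymptotically optimal under conditions given by Li (1987). Among a fixed set of least squares models it is inconsistent for selection (Shao, 1993). For the Lasso, CV with a fixed number of folds loses at most logarithmic factors (Chetverikov, Liao and Chernozhukov, 2021).

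The second line studies instability. Breiman and Spector (1992) found by simulation that leave one out does worse than five or ten folds in subset selection. Breiman (1996) explained this heuristically by the instability of the selection rule. Tibshirani (2015) computed the extra degrees of freedom caused by the jump of a hard threshold. The closest rigorous work is that of Nachum, Urbanke and Weinberger (2025, 2026). They show that CV estimates the risk of a majority vote with mean squared error of order $\sqrt K/T$, because deleting a fold reverses a nearly tied vote. Such reversals also drive our results. Bayle, Janson and Mackey (2025) show that CV confidence intervals can fail when two Lasso fits are compared. These last papers concern the estimate of risk, whereas our object is the estimator that CV selects.

All our results assume the Gaussian design, the polynomial growth of $p$ and $K$, and the grid described in Section 3. When $\mathrm{var}(y_t)>1$, as in the simulations of DGK, they are as follows. First, for $R^2<1/2$ the squared error is $K^{1/2+o(1)}/T$, and we identify the logarithmic factors and the constant. Second, at $R^2=1/2$ we obtain a nondegenerate limit law. Third, CV selects the true model consistently if and only if $R^2>1/2$. So leave one out can be consistent for selection here, in contrast with least squares. Fourth, when $p$ and $K$ are of the order of $T$, applying the testing step of DGK afterwards does not remove the polynomial loss. We are not aware of an earlier account of this transition or of these limits.

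Section 2 defines the estimator and the CV scheme. Section 3 states the main results, Section 4 treats multiple testing, and Section 5 treats finer grids. Section 6 concludes. Proofs are in the Appendix.

## 2 Estimation by regularization and cross validation

Consider the model
$$y_t=\sum_{i=1}^p\beta_ix_{it}+u_t,\qquad t=1,\dots,T. \tag{1}$$
The first $k$ regressors are signals, with $\beta_i\ne0$. The others are noise variables, with $\beta_i=0$. Let $\hat\Sigma_z$ be the sample covariance matrix of $z_t=(y_t,x_t)$, centred at the sample mean and with divisor $T$. Let $T_\lambda$ set to zero all entries of absolute value at most $\lambda$. The estimator of DGK is
$$\hat\beta_\kappa=T_\lambda(\hat\Sigma_x)^{-1}T_\lambda(\hat\Sigma_{xy}),\qquad \lambda=\kappa\sqrt{\log(p+1)/T}. \tag{2}$$
We set it to zero if the inverse does not exist.

Split the sample, independently of the data, into $K$ folds $\mathcal I_1,\dots,\mathcal I_K$ of size $m=T/K$. Leave one out is the case $m=1$. Let $\hat\beta^f_\kappa$ be (2) computed from the $T-m$ observations outside fold $f$. For a grid $\Gamma$, put
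$$CV(\kappa)=\frac1T\sum_{f=1}^K\sum_{t\in\mathcal I_f}(y_t-x_t'\hat\beta^f_\kappa)^2,\qquad \hat\kappa\in\arg\min_{\kappa\in\Gamma}CV(\kappa). \tag{3}$$
Ties may be broken in any way. We write $\hat\beta=\hat\beta_{\hat\kappa}$. We write $\hat N$ for the number of noise variables whose sample covariance with $y_t$ survives thresholding at $\hat\kappa$.

## 3 Theoretical properties

Let $\sigma^2=\mathrm{var}(y_t)$ and $R^2=1-\sigma_u^2/\sigma^2$. Limits are taken as $T\to\infty$.

**Assumption 1** *The variables $x_t\sim N(0,I_p)$ and $u_t\sim N(0,\sigma_u^2)$, $t\le T$, are all independent. The parameters $k\ge1$, $\beta_1,\dots,\beta_k$ and $\sigma_u>0$ are fixed.*

**Assumption 2** *$\log K/\log T\to b\in(0,1]$ and $\log p/\log T\to a\in(b/2,\infty)$. The fold size $m$ is constant or tends to infinity.*

**Assumption 3** *The grid has $J$ equally spaced points with fixed endpoints $0<\kappa_0<\kappa_1$ such that*
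$$\alpha(\kappa_1)<0,\qquad \frac b2<\alpha(\kappa_0)<1,\qquad\text{where }\ \alpha(\kappa)=a\Big(1-\frac{\kappa^2}{2\max(1,\sigma^2)}\Big).$$
*Moreover, $J/\log T\to\infty$ and $J\le K^{1/2}T^{-c_0}$ for some $c_0>0$.*

Assumption 1 is the first Monte Carlo design of DGK, without the intercept. It satisfies their assumptions, with at most $k+1$ nonzero entries in each row of $\Sigma_z$. It also makes $\|\hat\beta-\beta\|^2$ equal to the excess mean squared forecast error.

In Assumption 3, $T^{\alpha(\kappa)}$ is roughly the largest expected number of spurious entries that survive in a row. The condition on $\kappa_1$ makes $\hat\beta_{\kappa_1}$ root-$T$ consistent with the correct support. The condition $\alpha(\kappa_0)<1$ makes every estimator on the grid consistent, with $T_\lambda(\hat\Sigma_x)$ positive definite with probability tending to one (Lemma 2). If $a\le1$, any small $\kappa_0$ and large $\kappa_1$ qualify.

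To state the first result, let $\phi$ be the standard normal density and define
$$g_m(x)=E[v\,\phi(x/v)],\qquad v=(\chi^2_m/m)^{1/2}.$$
This is a bounded, even probability density. Put $g=g_m$ if $m$ is constant and $g=\phi$ if $m\to\infty$, and let
$$\Lambda(\theta)=\int_{-\infty}^\infty\big(1-e^{-\theta g(x)}\big)\,dx .$$
The function $\Lambda$ is strictly concave, and $\Lambda(\theta)/\theta$ decreases from 1 to 0 on $(0,\infty)$. For $\gamma\in(0,1)$ we may therefore define $\theta_*>0$ and $\Lambda_*>0$ by
$$\Lambda(\theta_*)=\gamma\theta_*,\qquad \Lambda_*=\theta_*\{\gamma-\Lambda'(\theta_*)\}. \tag{4}$$
Finally, put
$$\ell=\log(J/\log T),\qquad \tau_*=\sqrt{\log(p^2/K)},\qquad \iota=1(\sigma=1).$$
The notation $X\sim_pY$ means that $X/Y\to1$ in probability.

**Theorem 1** *Let Assumptions 1–3 hold. Suppose that $\sigma>1$ and $R^2<1/2$, or that $\sigma=1$ and $R^2<1/3$. In (4), take*
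$$\gamma=\frac{1-(2+\iota)R^2}{2(1-R^2)} .$$
*Then*
$$\|\hat\beta-\beta\|^2\sim_p\frac{\sigma^2(1+\iota R^2)}{\Lambda_*}\,\frac{\tau_*\ell\sqrt K}{T},\qquad \hat N\sim_p\frac{\ell\sqrt K}{\Lambda_*\tau_*},$$
*and*
$$CV(\kappa_1)-CV(\hat\kappa)\sim_p\frac{2\sigma_u^2}{\theta_*}\,\frac{\tau_*\ell\sqrt K}{T}.$$

Under leave one out, the squared error is thus $T^{-1/2+o(1)}$, against $O_p(1/T)$ at the grid point $\kappa_1$. The criterion reports a gain over $\kappa_1$ of the same order as the loss actually incurred. Refining the grid increases the loss through $\ell$.

**Theorem 2** *Let Assumptions 1–3 hold with $\sigma>1$ and $R^2=1/2$. Let $B$ be a standard Brownian motion and $\chi=\arg\min_{x\ge0}\{x+B(x)\}$. Then*
$$\Big(\frac{\hat N}{2\log p},\ \frac{T\|\hat\beta-\beta\|^2}{\sigma^2(2\log p)^2}\Big)\to_d(\chi,\chi).$$

**Theorem 3** *Let Assumptions 1–3 hold, and let $P_T$ be the probability that $\hat\beta$ has support $\{1,\dots,k\}$.*

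*(i) $P_T\to1$ if and only if $R^2>1/2$ or $\sigma<1$. In that case $\|\hat\beta-\beta\|^2=O_p(1/T)$.*

*(ii) If $\sigma>1$ and $R^2\le1/2$, then $P_T\to0$.*

*(iii) If $\sigma=1$ and $1/3<R^2\le1/2$, then $\|\hat\beta-\beta\|^2=O_p(\log p/T)$.*

The value $1/2$ has a simple explanation. A noise variable $j$ that survives thresholding receives a coefficient close to $\hat\sigma_{jy}$. Its least squares coefficient would be close to $\hat\sigma_{ju}\approx(1-R^2)\hat\sigma_{jy}$. The in-sample fit improves only if the first is less than twice the second, that is, if $R^2<1/2$.

CV offsets this spurious gain mainly through variables whose selection is reversed when a fold is deleted. Their standardized covariances lie within about $K^{-1/2}$ of the threshold. There are typically none until about $\sqrt K$ variables have entered. Near that point, CV finds a threshold that has unusually few statistics close to it, and $\Lambda_*$ is the large deviation rate of this event.

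When $\sigma\le1$, spurious covariances between noise variables and signals also matter. They worsen the fit, and so work against the spurious gain. The rate of convergence therefore depends on the units in which $y_t$ is measured.

## 4 Refinements using multiple testing

DGK follow (2) with a Bonferroni test. With their default constants and a fixed level $\alpha_0\in(0,1)$, regressor $j$ is retained if
$$\frac{|\hat\beta_j|}{\{\hat\sigma_u^2[T_\lambda(\hat\Sigma_x)^{-1}]_{jj}/T\}^{1/2}}>\Phi^{-1}(1-\alpha_0/p), \tag{5}$$
where $\hat\sigma_u^2$ is the mean squared residual. Least squares on the retained regressors gives a final estimator $\tilde\beta$. We apply these steps at the value $\hat\kappa$ in (3).

**Theorem 4** *Let Assumptions 1–3 hold with $a=b=1$, $\sigma>1$ and $R^2<1/2$. For every $\epsilon>0$, with probability tending to one, (5) retains at least $T^{R^2-\epsilon}$ noise variables and $\|\tilde\beta-\beta\|^2\ge T^{R^2-1-\epsilon}$.*

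Hence neither exact recovery nor the root-$T$ rate of the final regression extends to this choice of $\kappa$.

## 5 Further extensions

The upper bound on $J$ is not needed for Theorem 1. The effect of refining the grid stops at about $\sqrt K$ points.

**Proposition 1** *Theorem 1 remains true if the upper bound on $J$ is relaxed to $J\le T^C$ for some fixed $C$, provided that $\ell$ is defined as $\log\{\min(J,\sqrt K)/\log T\}$.*

## 6 Conclusion

With independent Gaussian regressors and polynomially many folds, the performance of the cross validated DGK estimator is decided by $R^2$ and the scale of $y_t$. It can recover the true model, or it can lose a factor of about $\sqrt K$ in squared error. Their rate therefore cannot be extended to leave one out tuning under their assumptions alone. Our results are asymptotic. They do not cover correlated regressors, adaptive thresholds, CV applied to the testing step itself, or the rate at the single point $\sigma=1$, $R^2=1/3$.

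## 7 Appendix

### 7.1 Notation

Write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\epsilon,C>0$ we have $\Pr(|X|>T^\epsilon Y)\le T^{-C}$ for large $T$, uniformly in all indices and in $\kappa\in\Gamma$. Polynomially many such bounds hold simultaneously. An event is *overwhelming* if it fails with probability $O(T^{-C})$ for every $C$. The letters $c,C$ denote positive constants that may change from line to line.

Put
$$n=T-m,\qquad h=K^{-1/2},\qquad w=h\log^3T,\qquad \rho=1-R^2,\qquad \eta_x(z)=z1(|z|>x).$$
Note that $T^{-1/2}\le h$ and $K\sqrt m=\sqrt T/h$. Let $X_f,u_f$ be the rows of the design matrix $X$ and of $u$ in fold $f$. A superscript $f$ on an estimate means that fold $f$ is omitted.

Set $x_{0t}=y_t/\sigma$. For an uncorrelated pair $j\ne l$ in $\{0,\dots,p\}$, let $Z_{jl}$ be $\sqrt T$ times its sample covariance. Let $Z^f_{jl}$ be $\sqrt n$ times its sample covariance without fold $f$. The threshold for both is
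$$\tau=\kappa\sqrt{\log(p+1)}/\sigma$$
if the pair contains 0, and $\sigma\tau$ otherwise. With $\bar\Phi=1-\Phi$, define
$$\nu=2p\bar\Phi(\tau),\qquad \nu_x=2p\bar\Phi(\sigma\tau),\qquad \bar\nu=1+\nu+\nu_x,\qquad s=(\bar\nu/T)^{1/2}.$$
Assumption 3 gives $s\le T^{-c}$. Also $\nu_x\le T^{-c}\nu$ if $\sigma>1$, and $\nu\le T^{-c}\nu_x$ if $\sigma<1$.

Let $A=T_\lambda(\hat\Sigma_x)$ and $W=A-I$. Then
$$\hat\beta_\kappa-\beta=r+e,\qquad r=T_\lambda(\hat\Sigma_{xy})-A\beta,\qquad e=(A^{-1}-I)r .$$
Put $(\tau_0,\omega_0,\rho_0)=(\tau,1,\rho)$, and $(\tau_i,\omega_i,\rho_i)=(\sigma\tau,-\beta_i/\sigma,0)$ for $1\le i\le k$. For $j>k$, define
$$V_j=\frac{\sqrt T\,r_j}\sigma=\sum_{i=0}^k\omega_i\eta_{\tau_i}(Z_{ji}),\qquad U_j=\frac{1}{\sigma\sqrt T}\sum_tx_{jt}u_t .$$
We call $(j,i)$, with $j>k\ge i\ge0$, an *exceedance of type $i$* if $|Z_{ji}|>\tau_i$. Let $N$ count those of type 0. The contributions of fold $f$ are
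$$\xi^f_{jl}=m^{-1/2}\sum_{t\in\mathcal I_f}x_{jt}x_{lt},\qquad \zeta_j^f=\sigma^{-1}m^{-1/2}\sum_{t\in\mathcal I_f}x_{jt}u_t .$$

Let $\mathcal F$ be generated by $u$ and the signals. Given $\mathcal F$, the vectors $(Z_{j0},\dots,Z_{jk},U_j)$, $j>k$, are i.i.d. centred Gaussian. Up to $O_\prec(T^{-1/2})$, their covariance matrix is that of $(x_{0t},\dots,x_{kt},u_t/\sigma)$.

Two exceedances with the same $j$ force one of $|Z_{ji}\pm Z_{ji'}|$ above $2\min(\tau,\sigma\tau)$. These variables have variance at most $2+2R+o(1)<4$. Hence, on an overwhelming event,
$$\Pr(j\text{ has two exceedances}\mid\mathcal F)\le T^{-c}\bar\nu/p. \tag{6}$$

### 7.2 Auxiliary lemmas

Lemmas 1–4 use only that $J$ is at most polynomial in $T$.

**Lemma 1** *(a) For uncorrelated pairs, $Z^f_{jl}=Z_{jl}-h\xi^f_{jl}+O_\prec(h^2)$. On an overwhelming event, $|Z^f_{jl}-Z_{jl}|<w$.*

*(b) The vector $r$ and each row of $W$ have $O_\prec(\bar\nu)$ nonzero entries, each $O_\prec(T^{-1/2})$.*

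*(c) In each row, $O_\prec(1+h\bar\nu)$ of the $|Z_{jl}|$ lie within $w$ of their threshold. They contribute entries of size $O_\prec(T^{-1/2})$ to $r^f-r$ and to the rows of $A^f-A$. Apart from these, each such vector has $O_\prec(\bar\nu)$ nonzero entries, each $O_\prec(hT^{-1/2})$.*

*Proof.* For any pair, the sample covariances satisfy
$$n\hat\sigma^f_{jl}=T\hat\sigma_{jl}-\sum_{t\in\mathcal I_f}x_{jt}x_{lt}+(T\bar x_j\bar x_l-n\bar x_j^f\bar x_l^f).$$
The last term is $O_\prec(h)$, because $\sqrt T\bar x_j\prec1$ and $\sqrt n\bar x^f_j-\sqrt T\bar x_j\prec h$. Bernstein's inequality gives (a). For all pairs it also gives $\hat\sigma_{jl}-\sigma_{jl}\prec T^{-1/2}$ and $\hat\sigma^f_{jl}-\hat\sigma_{jl}\prec hT^{-1/2}$. In particular, entries with nonzero population value survive thresholding on an overwhelming event.

Given column $j$, the $Z_{jl}$ with $l>k$, $l\ne j$, are i.i.d. centred normal with variance $1+O_\prec(T^{-1/2})$. The counts follow from binomial tail bounds. Finally, $r$ is a fixed linear combination of $k+1$ columns of $T_\lambda(\hat\Sigma_z)-\Sigma_z$, with the coordinate of $y$ removed. ∎

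**Lemma 2** *$\|W\|\prec s$ in operator norm, $\|r\|\prec s$ and $\|e\|\prec s^2$. The same bounds hold without fold $f$, and*
$$\|e^f-e\|\prec sT^{-1/2}(1+h\bar\nu). \tag{7}$$

*Proof.* The diagonal of $W$ is $O_\prec(T^{-1/2})$. The strictly lower triangle of $\sqrt T\,W$ has rows $v_j=(\eta_{\sigma\tau}(Z_{jl})1(l<j))_{1\le l\le p}$. To bound $W$ it suffices to prove $\|\sum_jv_jv_j'\|\prec\bar\nu$.

Condition on columns $1,\dots,j-1$, and let $\mathcal R$ be their sample correlation matrix. The vector $(Z_{jl})_{1\le l<j}$ is then Gaussian with correlation matrix $\mathcal R$. Expanding in orthonormal Hermite polynomials gives, on these coordinates,
$$E_{j-1}v_jv_j'=\sum_{d\ge1}D_d\,\mathcal R^{\circ d}D_d .$$
Here $\circ$ denotes entrywise powers and $D_d$ is the diagonal matrix of $d$th Hermite coefficients.

Gaussian tail integrals give $\|D_d\|\prec\bar\nu/p$ for fixed $d$, and Parseval's identity gives $\|\sum_dD_d^2\|\prec\bar\nu/p$. Schur's inequality gives $\|\mathcal R^{\circ d}\|\le\|\mathcal R\|\prec1+p/T$. On an overwhelming event the off-diagonal entries of $\mathcal R$ are at most $T^{-1/3}$ in absolute value, so $\|\mathcal R^{\circ d}\|\le2$ for all $d>3a+1$. Therefore
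$$\|E_{j-1}v_jv_j'\|\prec(\bar\nu/p)^2(1+p/T)+\bar\nu/p\prec\bar\nu/p .$$

We now use the matrix Freedman inequality (Tropp, 2011). For symmetric $p\times p$ martingale differences with $\|M_j\|\le L$, it states that
$$\Pr\Big(\Big\|\sum M_j\Big\|\ge x,\ \Big\|\sum E_{j-1}M_j^2\Big\|\le y\Big)\le2p\exp\Big(-\frac{x^2}{2y+2Lx/3}\Big).$$
Apply it to the centred versions of $v_jv_j'1(\|v_j\|^2\le L)$, with $L=T^\epsilon\bar\nu$, $y=L^2$ and $x=T^\epsilon L$. By Lemma 1(b) the truncation has no effect on an overwhelming event. This proves $\|W\|\prec s$.

The bounds on $r$ and $e$ now follow from Lemma 1(b), and the same argument applies to $n$ observations. For (7), write
$$e^f-e=\{(A^f)^{-1}-I\}(r^f-r)+(A^f)^{-1}(A-A^f)A^{-1}r .$$
By Lemma 1(c), $\|r^f-r\|_1$ and the absolute row sums of the symmetric matrix $A^f-A$ are $O_\prec(T^{-1/2}(1+h\bar\nu))$. ∎

The next lemma is the dyadic argument of Bousquet, Klochkov and Zhivotovskiy (2020), in a moment form like that of Yuan and Li (2023). We include the short proof.

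**Lemma 3** *Let $q\ge2$, and let $F_1,\dots,F_K$ be functions of independent variables $O_1,\dots,O_K$. Suppose that $E[F_f\mid O_{f'},f'\ne f]=0$ and $\|F_f\|_{L^q}\le M_1$. Suppose also that replacing any $O_{f'}$, $f'\ne f$, by an independent copy changes $F_f$ by at most $M_2$ in $L^q$. Then*
$$\Big\|\sum_fF_f\Big\|_{L^q}\le C_q\big(M_1\sqrt K+M_2K\log K\big).$$

*Proof.* By Burkholder's inequality, a sum of $d$ martingale differences of $L^q$ norm at most $M$ has norm at most $C_qM\sqrt d$.

Partition the indices into consecutive blocks of length $2^l$, the last possibly shorter. Let $F_f^l$ be the expectation of $F_f$ given $O_f$ and the variables outside the block of $f$. Then $F^0_f=F_f$, and $\|F^l_f-F_f^{l+1}\|_{L^q}\le C_q2^{l/2}M_2$.

Given the variables outside a block of level $l$, the differences $F^l_f-F^{l+1}_f$ in that block are independent and centred. Their sum therefore has norm at most $C_q2^lM_2$. Summing over blocks and levels gives the second term of the bound. At the top level, the variables $E[F_f\mid O_f]$ are independent and centred, which gives the first. ∎

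Let $\Omega_0$ be the event that $|Z_{ii'}|<\sigma\tau(\kappa_0)-w$ for all distinct signals $i,i'$, and $|Z_{ji}|<\tau_i(\kappa_1)-w$ for all $j>k\ge i\ge0$. By Assumption 3, $\Pr(\Omega_0)\to1$. Define
$$D=\frac{T}{\sigma^2}\{CV(\kappa)-CV(\kappa_1)\},\qquad H=\sum_{j>k}(V_j^2-2U_jV_j)+2\rho N,$$
$$G=\sum_{j>k}g_m\Big(\frac{|Z_{j0}|-\tau}h\Big)1\big(\big||Z_{j0}|-\tau\big|\le w\big).$$
Also let $\psi(x)=p\int\eta_x(z)^2\phi(z)\,dz$. Then $\psi(\tau)\sim\tau^2\nu$ and $\psi(\sigma\tau)\sim\sigma^2\tau^2\nu_x$.

**Lemma 4** *On $\Omega_0$, each of the following holds up to an error $O_\prec(\mathcal E)$, where $\mathcal E=\bar\nu^{1/2}+T^{-c}\bar\nu$:*
$$D=H+2\rho\tau G/h, \tag{8}$$
$$H=(2R^2-1)\psi(\tau)+R^2\psi(\sigma\tau)+2\rho\nu, \tag{9}$$
$$\frac{T}{\sigma^2}\|\hat\beta_\kappa-\beta\|^2=\sum_{j>k}V_j^2=\psi(\tau)+R^2\psi(\sigma\tau),\qquad N=\nu. \tag{10}$$

*Proof.* We have
$$T\,CV(\kappa)-\|u\|^2=Q-2\sum_fu_f'X_fe^f-2\sum_fu_f'X_fr^f,\qquad Q=\sum_f\|X_f(r^f+e^f)\|^2. \tag{11}$$

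*Step 1: the quadratic term.* Use the Gaussian singular value inequality and a union bound over supports. On an overwhelming event, every vector $v$ with $d$ nonzero entries satisfies
$$\big|\|Xv\|-\sqrt T\|v\|\big|\le\sqrt d\,\|v\|\log T,\qquad \|X_fv\|\le(\sqrt m+\sqrt d\log T)\|v\| .$$
Thus $\|Xr\|=\sqrt T\|r\|+O_\prec(s\sqrt{\bar\nu})$. With $M=1+h\bar\nu$, Lemma 1(c) gives
$$\sum_f\|X_f(r^f-r)\|^2\prec\frac KT\{(m+\bar\nu)\bar\nu h^2+(m+M)M\}\prec1+\bar\nu(h+s^2).$$
Since $e^f$ is independent of $X_f$, we also have $\sum_f\|X_fe^f\|^2\prec Ts^4=\bar\nu s^2$. The triangle inequality yields $Q=T\|r\|^2+O_\prec(\mathcal E)$. Moreover, $T\|r\|^2=\sigma^2\sum_{j>k}V_j^2+O_\prec(1)$.

*Step 2: the effect of inversion.* This step does not use $\Omega_0$. Apply Lemma 3 to the folds, with $F_f=u_f'X_fe^f1(\|e^f\|\le1)$. For fixed $v$, the variable $u_f'X_fv$ is centred and has $L^q$ norm at most $C_q\sqrt m\|v\|$.

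The pair formed by $e^f$ and its version with fold $f'$ resampled has the same law as $(e^f,e^{f'})$. By Lemma 2 we may therefore take
$$M_1=T^\epsilon\sqrt m\,s^2,\qquad M_2=T^\epsilon\sqrt m\,sT^{-1/2}(1+h\bar\nu).$$
As $q$ and $\epsilon$ are arbitrary, Markov's inequality gives
$$\sum_fu_f'X_fe^f\prec\sqrt Ts^2+s/h+s\bar\nu\prec\mathcal E .$$

*Step 3: the linear term.* On $\Omega_0$ the signal coordinates of $r^f-r$ are $O_\prec(hT^{-1/2})$. The signals therefore contribute $O_\prec(1)$ to $\sum_fu_f'X_fr^f$. The noise variables contribute
$$\sigma^2\sqrt{T/n}\sum_{j>k}\sum_{i=0}^k\omega_iL_{ji},\qquad L_{ji}=h\sum_f\zeta^f_j\eta_{\tau_i}(Z^f_{ji}).$$

If $|Z_{ji}|<\tau_i-w$, then $L_{ji}=0$. If $|Z_{ji}|>\tau_i+w$, use Lemma 1(a), together with $h\sum_f\zeta^f_j=U_j$ and $E\zeta_j^f\xi_{ji}^f=\rho_i$. This gives
$$L_{ji}=U_jZ_{ji}-\rho_i+O_\prec(h). \tag{12}$$

In the remaining case we may take $Z_{ji}>0$, by symmetry. Drop the subscripts on $\xi$ and $\zeta$. The variable $\xi^f$ is a standard normal multiplied by an independent $(\chi_m^2/m)^{1/2}$, and $E[\zeta^f\mid\xi^f]=\rho_i\xi^f$. Hence
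$$E[\zeta^f1(\xi^f<x)]=-\rho_ig_m(x).$$
Also, $\xi^f$ falls in any interval of length $d\le1$ with probability at most $Cd\log(2/d)$.

The pairs $(\xi^f,\zeta^f)$ are i.i.d. over $f$ and subexponential, uniformly in $m$. Apply Bernstein's inequality at the quantiles of $\xi^f$ of orders $1/K,2/K,\dots$, noting that $O_\prec(1)$ observations fall between neighbouring quantiles. This gives
$$\sup_x\Big|\frac1K\sum_f\zeta^f1(\xi^f<x)+\rho_ig_m(x)\Big|\prec h,\qquad \sup_x\#\{f:|\xi^f-x|\le h\}\prec Kh .$$

These bounds are uniform, so we may take $x=(Z_{ji}-\tau_i)/h$. By Lemma 1(a), the indicators $1(Z^f_{ji}>\tau_i)$ and $1(\xi^f<x)$ differ in $O_\prec(Kh)$ folds, and $Z_{ji}^f=\tau_i+O_\prec(h)$. Since $Kh^2=1$, we obtain
$$L_{ji}=-\rho_i\tau_ig_m(x)/h+O_\prec(1).$$
The term $U_j\eta_{\tau_i}(Z_{ji})-\rho_i1(|Z_{ji}|>\tau_i)$ is $O_\prec(1)$, so it may be added to the right side.

There are $O_\prec(1+h\bar\nu)$ pairs in this last case and $O_\prec(\bar\nu)$ pairs in (12). The factor $\sqrt{T/n}=1+O(h^2)$ adds an error $O_\prec(h+h^2\bar\nu)$. So (11), divided by $\sigma^2$, equals $H+2\rho\tau G/h+O_\prec(\mathcal E)$. At $\kappa_1$ we have $H=G=0$ and $\bar\nu=O(1)$. This proves (8).

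*Step 4: the sums over $j$.* Given $\mathcal F$, the sums $\sum V_j^2$, $\sum U_jV_j$ and $N$ have i.i.d. terms. Each term is $O_\prec(1)$ and is nonzero with probability $O(\bar\nu/p)$. By truncation and Bernstein's inequality, each sum is within $O_\prec(\sqrt{\bar\nu})$ of its conditional mean.

By (6), products of exceedances of different types contribute $O_\prec(T^{-c}\bar\nu)$ to the mean of $\sum V_j^2$. Gaussian regression gives $E[U_j\mid Z_{ji},\mathcal F]=\{\rho_i+O_\prec(T^{-1/2})\}Z_{ji}$. Since $\sum_{i\ge1}\omega_i^2=R^2$, the three means are
$$\psi(\tau)+R^2\psi(\sigma\tau),\qquad \rho\psi(\tau),\qquad \nu,$$
up to $O_\prec(T^{-c}\bar\nu)$. Together with $\|e\|\prec s^2$, this proves (9) and (10). ∎

The next lemma gives a more accurate expansion when there are few exceedances. Let $\Gamma_\delta=\{\kappa\in\Gamma:\bar\nu\le T^\delta\}$. Write
$$U_j=E[U_j\mid Z_{ji},\mathcal F]+\mathrm{sign}(Z_{ji})Y_{ji}.$$
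For fixed $i$ and given $\mathcal F$, the $Y_{ji}$ are i.i.d. centred normal with variance $\rho-\rho_i^2+o_p(1)$, and are independent of $(Z_{ji})_{j>k}$. Put $d_0=2R^2-1$, and $d_i=\beta_i^2/\sigma^2$ for $1\le i\le k$.

**Lemma 5** *Fix a sufficiently small $\delta>0$. With probability tending to one, the following hold.*

*(a) Uniformly on $\Gamma_\delta$,*
$$D=\sum_{\text{exceedances }(j,i)}\big(d_iZ_{ji}^2-2\omega_i|Z_{ji}|Y_{ji}+2\rho_i\big)+o(1). \tag{13}$$
*On $\Gamma_\delta$ only type 0 occurs if $\sigma>1$, and type 0 does not occur if $\sigma<1$.*

*(b) For every $\kappa\in\Gamma$, $\hat\beta_\kappa$ has support $\{1,\dots,k\}$ if and only if there is no exceedance.*

*In addition, $T\|\hat\beta_\kappa-\beta\|^2=\sigma^2\sum_{j>k}V_j^2+O_p(1)$ uniformly on $\Gamma_\delta$.*

*Proof.* Fix $\kappa\in\Gamma_\delta$. Consider rows $0,\dots,k$ and the rows of noise variables that have an exceedance. For noise variables $l\ne j$, column $l$ is independent of $\mathcal F$ and column $j$. So, on $\Omega_0$, the probability that some $|Z_{jl}|$ in these rows lies within $w$ of its threshold is at most $h\bar\nu^2T^{o(1)}$. The sum over $\Gamma_\delta$ is at most $T^{2\delta-c_0+o(1)}\to0$. We may therefore assume that there is no such entry.

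Lemma 1 then gives
$$\|r^f-r\|_1\prec h\bar\nu T^{-1/2},\qquad \|Wr\|_1\prec\bar\nu^2/T,\qquad \|W^fr^f-Wr\|_1\prec h\bar\nu^2/T .$$
The first bound and $\max|x_{jt}|\prec1$ improve Step 1 above to $Q=T\|r\|^2+O_\prec(h\bar\nu^2)$.

Next, $e^f+W^fr^f=(W^f)^2(A^f)^{-1}r^f$ has norm $O_\prec(s^3)$ and is independent of fold $f$. Using $\|X'u\|_\infty\prec\sqrt T$ and $\|X_f'u_f\|_\infty\prec\sqrt m$, we get
$$\sum_fu_f'X_fe^f\prec\sqrt T\,\bar\nu^2/T+K\sqrt m\,(h\bar\nu^2/T+s^3)\prec\bar\nu^2T^{-1/2}.$$
Every exceedance is covered by (12). On $\Omega_0$, the signal coordinates of $r$ and $r^f$ do not depend on $\kappa$, so their contributions cancel in $D$. Hence $D=H+O_\prec(h\bar\nu^2)=H+o(1)$.

Now apply (6) and the comparison of $\nu$ with $\nu_x$ at the smallest point of $\Gamma_\delta$. For small $\delta$, with probability tending to one, no $j$ has two exceedances and the types excluded in (a) do not occur. Substituting the decomposition of $U_j$ in $H$ gives (13).

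If there is no exceedance, then $\hat\beta_{\kappa,i}=\hat\sigma_{iy}/\hat\sigma_{ii}\neq0$ for signals and $\hat\beta_{\kappa,j}=0$ for noise variables. If there is one, then $\sum_{j>k}r_j^2>\|e\|^2$. On $\Gamma_\delta$ this holds because some $|V_j|\ge1$, and elsewhere it follows from (10). This proves (b).

The last claim follows from $T\sum_{i\le k}r_i^2=O_p(1)$ and $\|e\|\prec s^2$. ∎

From now on $\delta<b/4$ is small and fixed. Inequalities between random quantities hold with probability tending to one.

### 7.3 Proof of Theorem 1

Put $\mu=h\tau\nu$. By (8), (9) and $G\ge0$, we have $D\ge-T^{2\delta}$ on $\Gamma_\delta$, and $T^{2\delta}=o(1/h)$. Uniformly outside $\Gamma_\delta$,
$$D=\frac{2\rho\tau}h\big\{G-(\gamma+o_p(1))\mu\big\}. \tag{14}$$

Condition on $\mathcal F$, within an overwhelming event. The $|Z_{j0}|$ are i.i.d., and their density on $[\tau-w,\tau+w]$ is $(1+o(1))\mu/(ph)$. Also $g_m(x)1(|x|\le\log^3T)$ is bounded and converges to $g$ in $L^1$. Therefore, for each fixed real $\theta$ and uniformly in $\kappa$,
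$$\log Ee^{-\theta G}=-\mu\{\Lambda(\theta)+o(1)\}. \tag{15}$$
Between neighbouring grid points, $\log\mu$ decreases by an amount of exact order $(\log T)/J=e^{-\ell}$.

#### 7.3.1 A lower bound at all grid points

Fix $\theta>0$ and $\epsilon\in(0,1)$. We claim that
$$\theta G\ge(1-\epsilon)\mu\Lambda(\theta)-(1+\epsilon)\ell\qquad\text{for all }\kappa\in\Gamma. \tag{16}$$
This is immediate where $\mu\le1$, since $\ell\to\infty$. At any other point, (15) and Markov's inequality bound the probability of failure by
$$\exp\{-\epsilon\mu\Lambda(\theta)/2-(1+\epsilon)\ell\}.$$
Each range $e^d\le\mu<e^{d+1}$ contains $O(e^\ell)$ grid points. The total probability of failure is thus $O(e^{-\epsilon\ell})\to0$.

#### 7.3.2 A grid point attaining the bound

Fix a small $\epsilon>0$. At least $ce^\ell$ grid points satisfy
$$1-2\epsilon\le\mu\Lambda_*/\ell\le1-\epsilon .$$
At these points $\nu=K^{1/2}T^{o(1)}$, so they lie outside $\Gamma_\delta$ and have $\tau\sim\tau_*$. Their intervals $[\tau-w,\tau+w]$ are disjoint, by the upper bound on $J$.

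Extend $(Z_{j0})_{j>k}$ to an infinite i.i.d. sequence, and keep an independent Poisson number of terms with mean $p+p^{2/3}$. With probability tending to one this can only increase every $G$. The new values of $G$ at the chosen points are independent and still satisfy (15).

The limit in (15) is finite and differentiable on the real line. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $G/\mu$ therefore obeys a large deviation principle with speed $\mu$ and rate $x\mapsto\sup_\theta\{\Lambda(\theta)-\theta x\}$. At $x=\Lambda'(\theta_*)$ this rate equals $\Lambda_*$. Along any sequence of the chosen points, and hence uniformly over them,
$$\Pr\big(G<\{\Lambda'(\theta_*)+\epsilon\}\mu\big)\ge e^{-(\Lambda_*+o(1))\mu}\ge e^{-(1-\epsilon+o(1))\ell}.$$
So one of these independent events occurs with probability tending to one. As $\epsilon$ is arbitrary, (4) and (14) give
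$$D(\hat\kappa)\le-(1-o_p(1))\frac{2\rho\tau_*\ell}{h\theta_*}. \tag{17}$$

#### 7.3.3 Location of the minimum

By (17), $\hat\kappa\notin\Gamma_\delta$. Let hats denote values at $\hat\kappa$. We have $G\ge0$, and $\tau$ is of exact order $\tau_*$ on the whole grid. So (14) and (17) give $\hat\mu\ge c\ell$.

They also give $\hat G\le(\gamma+o_p(1))\hat\mu$. Apply (16) with small $\epsilon$ and $\theta=\theta_*/2$, for which $\Lambda(\theta)>\gamma\theta$. This yields $\hat\mu\le C\ell$. Consequently $\hat\tau\sim_p\tau_*$, and (17) becomes
$$\hat G\le\gamma\hat\mu-\ell/\theta_*+o_p(\ell).$$
Combining this with (16), we find that for every fixed $\theta>0$,
$$\frac{\hat\mu}\ell\{\Lambda(\theta)-\gamma\theta\}\le1-\frac\theta{\theta_*}+o_p(1).$$
This bounds $\hat\mu/\ell$ from above when $\theta<\theta_*$, and from below when $\theta>\theta_*$. Both bounds tend to $1/\Lambda_*$ as $\theta\to\theta_*$.

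Thus $\hat\mu\sim_p\ell/\Lambda_*$, that is, $\hat\nu\sim_p\ell\sqrt K/(\Lambda_*\tau_*)$. The first two claims follow from (10). Finally, (16) at $\theta=\theta_*$ gives the lower bound matching (17). Since $\rho\sigma^2=\sigma_u^2$, the third claim follows. ∎

### 7.4 Proof of Theorem 2

Here $\rho=1/2$. Outside $\Gamma_\delta$, (8) and (9) give $D\ge(1-o_p(1))\nu>0=D(\kappa_1)$. Hence $\hat\kappa\in\Gamma_\delta$.

Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ordered values of $|Z_{j0}|$, $j>k$, and let $Y_{(l)}$ be the corresponding $Y_{j0}$. By Lemma 5, uniformly on $\Gamma_\delta$,
$$D=S(N)+o_p(1),\qquad S(d)=d-2\sum_{l\le d}Z_{(l)}Y_{(l)} .$$
Given $\mathcal F$ and the $Z_{j0}$, the variables $2Y_{(l)}$ are i.i.d. centred normal with a variance $\hat v\to_p1$. On an enlarged probability space there is therefore a standard Brownian motion $B$ such that
$$\frac{S(d)}{2\log p}=x+B\Big(\frac{\hat v\sum_{l\le d}Z_{(l)}^2}{(2\log p)^2}\Big),\qquad x=\frac d{2\log p}.$$

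For fixed $C$, we have $Z_{(l)}^2\sim_p2\log p$ uniformly in $l\le C\log p$. So the argument of $B$ is $x+o_p(1)$ uniformly for bounded $x$, and it is at most $2x$ for all $x$. Since $x-\sup_{y\le2x}|B(y)|\to\infty$ almost surely, $\hat N/\log p$ is bounded in probability.

By binomial tail bounds and monotonicity, $N/\nu\to_p1$ uniformly over $\nu\ge M_T$, for any $M_T\to\infty$. The ratio of neighbouring values of $\nu$ tends to one. Hence the values of $N/(2\log p)$ on $\Gamma_\delta$ become dense in every bounded subinterval of $[0,\infty)$.

The process $x+B(x)$ is continuous and has an almost surely unique minimizer. It follows that $\hat N/(2\log p)-\chi\to_p0$. Finally, Lemma 5 gives
$$T\|\hat\beta-\beta\|^2=\sigma^2\sum_{l\le\hat N}Z_{(l)}^2+O_p(1),$$
which yields the joint limit. ∎

### 7.5 Proof of Theorem 3

Suppose first that $\sigma<1$, or $R^2>1/2$, or both $\sigma=1$ and $R^2>1/3$. By (8), (9) and $G\ge0$, we have $D>0$ outside $\Gamma_\delta$. Hence $\hat\kappa\in\Gamma_\delta$.

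Every exceedance on $\Gamma_\delta$ satisfies
$$1-2\delta/a\le \frac{Z_{ji}^2}{2\log p}\le1+\delta .$$
For each type $i$, order the $Y_{ji}$ by decreasing $|Z_{ji}|$. They remain conditionally i.i.d., so the running averages of their absolute values are uniformly $O_p(1)$. Let $N_i$ count the exceedances of type $i$. Then (13) gives, uniformly on $\Gamma_\delta$,
$$D=\sum_{\text{exceedances}}d_iZ_{ji}^2+O_p\big(\sqrt{\log p}\big)\sum_iN_i+o_p(1). \tag{18}$$

If $\sigma<1$ or $R^2>1/2$, every type that occurs has $d_i>0$. So $D>0$ wherever there is an exceedance, and there is none at $\hat\kappa$. Lemma 5 gives $P_T\to1$ and the rate in (i).

For (iii), we have $\sum_id_i=3R^2-1>0$. For any $M_T\to\infty$, all ratios $N_i/\nu$ tend to one uniformly over $\nu\ge M_T$. For small $\delta$, (18) is then positive on this range. Hence $\hat\nu=O_p(1)$, and there are $O_p(1)$ exceedances at $\hat\kappa$. Lemma 5 gives the stated rate.

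For (ii), Theorems 1 and 2 give $\Pr(\hat N\ge1)\to1$, because $\chi>0$ almost surely. Lemma 5(b) then gives $P_T\to0$.

To complete (i), let $\sigma=1$ and $R^2\le1/2$. Take grid points with $\nu\to1$. Consider the event that there is exactly one exceedance, that it has type 0, and that its $Y_{j0}$ exceeds 1. By (6) and the Poisson limit, the probability of this event tends to
$$e^{-(k+1)}\,\bar\Phi\big((\rho-\rho^2)^{-1/2}\big)>0 .$$
On it, (13) gives $D<-1$ for large $T$, because $d_0\le0$. Grid points without exceedances lie in $\Gamma_\delta$ by (10), and they have $D=o_p(1)$. So on this event there is an exceedance at $\hat\kappa$, and $\limsup P_T<1$. ∎

### 7.6 Proof of Theorem 4

Since $a=b=1$, the proof of Theorem 1 gives $\hat\tau\sim_p\sqrt{\log p}$ and $\bar\nu(\hat\kappa)=T^{1/2+o_p(1)}$. Also $\|X\|^2\prec T$. Hence $\hat\sigma_u^2\to_p\sigma_u^2$. By Lemma 2, $[A^{-1}]_{jj}\to_p1$ uniformly in $j$. So (5) takes the form
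$$\sqrt T|\hat\beta_j|/\sigma>(1+o_p(1))\sqrt{2\rho\log p},$$
uniformly in $j$. In particular, all signals are retained.

Fix $0<\epsilon<\min(R^2,0.1)$ and put $x=\sqrt{2(\rho+\epsilon)\log p}$. Since $\rho>1/2$, we have $x>\hat\tau$. Let $\mathcal J$ contain the noise variables with
$$|Z_{j0}|>x,\qquad |U_j|>1,\qquad \max_{1\le i\le k}|Z_{ji}|<0.9\sqrt{\log p}.$$
Given the first condition, $|U_j|=\rho x+O_p(1)$ and $|Z_{ji}|\le Rx+O_p(1)$, where $R^2x^2\le0.6\log p$. The other two conditions thus have conditional probability tending to one. Hence $|\mathcal J|=T^{R^2-\epsilon+o_p(1)}$.

For $j\in\mathcal J$ we have $V_j=Z_{j0}$ at $\hat\kappa$. Since $\|e\|^2\le T^{-1+o_p(1)}$, at most $T^{o_p(1)}$ coordinates of $e$ exceed $T^{-1/2}$ in absolute value. So at least half of $\mathcal J$ is retained.

Let $\mathcal A$ be the retained set. The normal equations give $X_{\mathcal A}'X_{\mathcal A}(\tilde\beta-\beta)_{\mathcal A}=X_{\mathcal A}'u$. Therefore
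$$\|\tilde\beta-\beta\|^2\ge\frac{\sigma^2T|\mathcal J|}{2\|X\|^4}\ge T^{R^2-1-\epsilon-o_p(1)} .$$
As $\epsilon$ is arbitrarily small, the theorem follows. ∎

### 7.7 Proof of Proposition 1

The proof of Theorem 1 does not use Lemma 5, so only (16) and (17) need checking. Passing to subsequences, it suffices to treat $J\ge K^{1/2}T^{-o(1)}$. In this case $\ell\sim\log(1/h)$.

For (17), thin the grid until the intervals $[\tau-w,\tau+w]$ are disjoint. There remain $e^{(1-o(1))\ell}$ points in the required range of $\mu$, which is enough for the argument of Section 7.3.2.

For (16), apply the union bound on an auxiliary grid of mesh $h/\log^4T$ in $\tau$. It has $e^{(1+o(1))\ell}$ points, so the total probability of failure still tends to zero. The function $g_m$ is 1-Lipschitz and satisfies $g_m(x)\le C|x|^{-3}$. On an overwhelming event, at most $C(1+\mu)\log^3T$ of the $|Z_{j0}|$ lie within $2w$ of each auxiliary point. Moving to the nearest auxiliary point therefore changes $G$ by $o(1+\mu)$, and $\mu$ by a factor $1+o(1)$. Thus (16) holds on all of $\Gamma$. ∎
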